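# Dimension-free mixing for strongly coupled reaction networks via local exchangeable updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable particle Gibbs (xPG) uses Poisson thinning to keep proposed paths of a reaction network close to the current path. It is intended for strongly coupled systems with informative observations, a setting which existing high-dimensional theory does not cover. We show that a local use of the same thinning construction removes the curse of dimensionality in this setting. Consider a network with $v$ reactions, $L$ observation times and hazards of order $N$, where $N$ need only be logarithmic in $vL$. The resulting sampler produces one effective sample of the latent path for $O(NvL)$ hazard evaluations, which is the order of a single exact forward simulation. The coupling need not be weak, and the observations may be partial and exact. The result holds both for the Markov jump process and for its $\tau$-leap discretisation. It is a spectral gap bound on an explicit set whose complement has exponentially small probability, and it extends to joint updates of locally identifiable rate constants. We deduce that xPG itself has cost polynomial in the dimension when $L$ is fixed, and show that no tuning of xPG matches the local sampler.

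## 1 Introduction

Epidemics spreading between regions, and many chemical and ecological systems, are modelled as reaction networks whose evolution is a Markov jump process (MJP). Bayesian inference requires samples of the latent path given counts of some species at discrete times. The difficult case combines three features: there are many regions, they interact strongly, and the observations are precise.

Particle Gibbs (Andrieu et al., 2010) with backward sampling copes well with long time series (Karjalainen et al., 2025), but it needs a number of particles exponential in the dimension (Finke and Thiery, 2023). Malory (2021) and Finke and Thiery (2023) therefore correlate the particles with the reference path. The latter prove that acceptance rates are then stable when the target factorises over dimensions. Localised particle filters have dimension-free error bounds, but they are biased and their analysis requires weak interactions (Rebeschini and van Handel, 2015). Yang et al. (2026) construct exchangeable particle Gibbs (xPG) for $\tau$-leap reaction networks by means of a ladder of Poisson thinnings. They prove that it is valid and report large gains on four coupled SEIR models, but give no bound on its mixing.

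An older approach inserts, deletes and moves individual events (Gibson and Renshaw, 1998; O'Neill and Roberts, 1999; Boys et al., 2008). Uniform ergodicity is known for a related block sampler for a single SIR epidemic (Morsomme and Xu, 2022). Bounds with good dependence on dimension are available for continuous log-concave targets (e.g. Ascolani et al., 2024), but the posterior of an MJP is a constrained point process. We know of no bound, for any sampler, that is polynomial in the dimension of a general strongly coupled nonlinear network with exact observations.

In this paper we combine single-event proposals with the ladder of Yang et al. (2026), used as an acceptance test. We prove the following.

- A step needs $O(1)$ hazard evaluations, and the spectral gap on an explicit set $G$ is at least $c/(NvL)$. The constant does not depend on the dimension, the population size, the discretisation, the data or the observation noise (Theorem 2).
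- The set $G$ carries almost all the probability once $N\ge C\log(vL)$ (Theorem 3). The number of regions may thus be exponential in their size.
- The same gap holds when locally identifiable rate constants are also updated (Theorem 4).
- For fixed $L$, xPG has polynomial cost. Even in the simplest model, however, it needs order $Nv^2$ simulated paths per effective sample, whatever its tuning (Theorem 5).

Section 2 describes the models. Section 3 presents the sampler and its properties, and Section 4 verifies the assumptions for coupled epidemics. Section 5 discusses limitations. Proofs are in the appendices.

### 1.1 Notation

We write $a{:}b=\{a,\dots,b\}$ and $\mathbf 1_i$ for the $i$th unit vector. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|_p$ is the $L^p$ norm over both time and coordinates, with $\|\cdot\|=\|\cdot\|_2$. The following symbols are reserved.

- $u$, $v$: numbers of species and reactions.
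- $N$, $L$: population scale and number of observation times.
- $K$, $\Lambda$: regularity and stability constants (Section 3.3.1).
- $c$, $C$, $O(\cdot)$: involve positive constants that depend only on $K$.
- $c'$, $C'$: positive constants that depend only on $K$ and $\Lambda$.

## 2 Background

### 2.1 Reaction networks and Markov jump processes

Let $\Gamma$ be the $u\times v$ stoichiometry matrix, with columns $\Gamma^r$, after conserved quantities have been eliminated. We suppose that integer rows $\Gamma'$ can be appended to $\Gamma$ to give a $v\times v$ matrix $U$ with determinant $\pm1$.

A *path* $\omega$ is a finite set of *events* $(r,t)\in(1{:}v)\times[0,L)$. The initial state $X_0$ is known, and
$$X_t=X_0+\sum_{(r,s)\in\omega,\ s\le t}\Gamma^r.$$
Reaction $r$ has hazard
$$a_r(t;\omega)=N\lambda_r\big(X_{\sigma(t)-}/N\big).$$
For the exact MJP, which we label $\tau=0$ and assume to be non-explosive, $\sigma(t)=t$. For the $\tau$-leap, $\sigma(t)=\tau\lfloor t/\tau\rfloor$, with $\tau\in\{1,\frac12,\frac14,\dots\}$. In both cases the path has density
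$$p(\omega)=\prod_{y\in\omega}a(y;\omega)\,\exp\Big\{-\int a(\cdot\,;\omega)\Big\}.\tag{1}$$
Here $a((r,t);\omega)=a_r(t;\omega)$, and $\int$ sums over reactions and integrates over time.

The *fluid path* solves $\dot x(t)=\Gamma\lambda(x(\sigma(t)))$ with $x(0)=X_0/N$. We set
$$b(t)=\lambda(x(\sigma(t))),\qquad A(t)=\nabla\lambda(x(\sigma(t)))\in\mathbb R^{v\times u}.$$

### 2.2 Hidden Markov model

Observations are made at times $1,\dots,L$ and have likelihood
$$g(\omega)=\prod_{\ell=1}^L\prod_{j=1}^u g_{j\ell}(X_{\ell,j}),$$
with $g_{j\ell}\equiv1$ for an unobserved count. The posterior is $\pi\propto gp$. We call $[\ell-1,\ell)$ *interval* $\ell$ and write $n_\ell\in\mathbb Z^v$ for its reaction counts.

### 2.3 Exchangeable particle Gibbs

The xPG algorithm proposes $M$ paths and resamples them at the observation times. Let $a$ and $a'$ be the hazards of the reference path and of one proposal. In terms of events, the construction of Yang et al. (2026) has three stages:

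1. Remove each reference event with probability $\delta$.
2. Apply the *ladder*: keep each remaining event with probability $\min(1,a'/a)$, and add events at rate $(1-\delta)(a'-a)_+$.
3. Add events at rate $\delta a'$.

The choice $\delta=1$ gives particle Gibbs.

## 3 Local exchangeable updates for MJPs

### 3.1 Main ideas

Stages 1 and 3 scatter changes over the whole network. With exact observations these changes must cancel by chance. We replace the two stages by a single small change which alters at most one observed count.

Stage 2 is kept, with $\delta=0$, and the proposal is rejected if the ladder makes any further change. Only $O(1)$ randomly chosen points need to be inspected to decide this, although the proposal alters the hazards of order $N$ events.

The proposals are of the classical kind cited in Section 1. Deciding a factorised acceptance test by thinning is an idea of Michel et al. (2019) and Cornish et al. (2019). The main contribution here is the mixing analysis.

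### 3.2 The algorithm

Suppose that $\omega'$ is obtained from $\omega$ by deleting the events $\omega^-$ and inserting the events $\omega^+$. Let primes denote quantities computed from $\omega'$, and define
$$R(\omega,\omega')=\frac{g(\omega')}{g(\omega)}\,\frac{\prod_{y\in\omega^+}a'(y)}{\prod_{y\in\omega^-}a(y)}\prod_{\ell,r}\frac{n_{\ell,r}!}{n'_{\ell,r}!},$$
$$Q(\omega,\omega')=\prod_{y\in\omega\cap\omega'}\min\Big\{1,\frac{a'(y)}{a(y)}\Big\}\exp\Big\{-\int(a'-a)_+\Big\}.$$
Thus $Q$ is the probability that the ladder makes no further change.

**Algorithm 1** (one local update).

1. Choose $\ell\in1{:}L$, $j\in1{:}v$ and one of the labels *shift*, $+$, $-$, uniformly at random.
2. Form $\omega'$ as follows, and stay at $\omega$ if there are too few events to delete.
   - For *shift*, replace a uniformly chosen event of reaction $j$ in interval $\ell$ by one at a uniform time in that interval.
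   - For $\pm$, add $\pm U^{-1}\mathbf 1_j$ to $n_\ell$. If $j\le u$ and $\ell<L$, subtract the same vector from $n_{\ell+1}$. Realise these changes by deleting uniformly chosen events and inserting events at uniform times.
3. With probability $1-\min(1,R)$, stay at $\omega$.
4. Run the ladder by thinning (Appendix A.2). Move to $\omega'$ if it makes no further change, and otherwise stay at $\omega$.

A $\pm$ proposal changes exactly one of the coordinates $(X_\ell,\Gamma'n_\ell)_{\ell=1}^L$, by one.

**Theorem 1.** *Algorithm 1 satisfies detailed balance with respect to $\pi$. If proposals outside a set $G$ are rejected, the resulting kernel $P_G$ satisfies detailed balance with respect to $\pi_G=\pi(\cdot\mid G)$.*

### 3.3 Properties

#### 3.3.1 Assumptions and efficiency metric

**Assumption 1.** There are $K\ge1$ and a non-negative $v\times u$ matrix $J$ such that the absolute row and column sums of $U$, $U^{-1}$ and $J$ are at most $K$. Within sup-distance $1/K$ of the fluid path, each $\lambda_r$ is $C^3$ and satisfies
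$$K^{-1}\le\lambda_r\le K,\qquad|\partial_{j_1}\cdots\partial_{j_k}\lambda_r|\le J_{rj_1}\cdots J_{rj_k}\quad(k=1,2,3).$$

**Assumption 2.** Each $g_{j\ell}$ is supported on an interval of integers and satisfies $g_{j\ell}(n-1)g_{j\ell}(n+1)\le g_{j\ell}(n)^2$.

Assumption 1 bounds the total influence of and on each species. It does not require this influence to be small, and the interaction graph is arbitrary. Assumption 2 covers exact, interval-censored, binomial and Poisson observations. It also covers discretised Gaussian noise of any variance, with or without truncation.

Let $\Lambda\ge1$ be such that the solution of the linearised equation
$$\dot\zeta=\Gamma A\,(\zeta\circ\sigma)+f,\qquad\zeta(0)=0,$$
satisfies, for every forcing $f$,
$$\|\zeta\|_p+\|\zeta\circ\sigma\|_p\le\Lambda\|f\|_p\qquad(p=2,\infty).\tag{2}$$
This is not a further assumption, since $\Lambda=2Le^{K^2L}$ is always valid by Gronwall's inequality. For stable dynamics, $\Lambda$ does not depend on $L$.

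For a reversible kernel $P$ and successive stationary states $\omega,\omega'$, put
$$\mathcal E_P(F)=\tfrac12\mathbb E\big[\{F(\omega')-F(\omega)\}^2\big],\qquad\operatorname{Gap}(P)=\inf_F\frac{\mathcal E_P(F)}{\operatorname{Var}F}.$$
Every square-integrable function of the path has integrated autocorrelation time at most $2/\operatorname{Gap}(P)$. The gap therefore bounds the minimum effective sample size used by Yang et al. (2026).

#### 3.3.2 Mixing of the latent path

Assumption 1 says nothing about paths far from the fluid path, so these must be excluded. Let $h$ be a power of $\frac12$. A *cell* $c$ consists of one reaction and one time slot $[(k-1)h,kh)$, and $n_c$ is the number of events in it.

Let $m(\omega)$ list $X_\ell$ and $\Gamma'n_\ell$ for every $\ell$, together with $n_c$ for every cell that is not in the last slot of its interval. The map $(n_c)\mapsto m$ is an affine bijection of $\mathbb Z^{vL/h}$. Let $m^*$ be its value at the real numbers $n_c=N\int_cb$, and define
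$$G=\{\omega:|m(\omega)-m^*|_\infty\le h^3N\}.$$

Throughout, $h$ is the largest power of $\frac12$ below $c_0\Lambda^{-4}$, where $c_0>0$ is sufficiently small and depends only on $K$. We also assume throughout that $N\ge h^{-3}$.

**Theorem 2.** *Under Assumptions 1 and 2, for all data with $\pi(G)>0$,*
$$\operatorname{Gap}(P_G)\ge\frac{c'}{NvL}.$$
*From any state, a step of $P_G$ uses $O(1)$ hazard evaluations on average. If each row and column of $J$ has at most $K$ non-zero entries, a step takes expected time $O(\log N)$.*

Running times count arithmetic operations, standard random variates and evaluations of $\lambda_r$ and $g_{j\ell}$ at unit cost. A path has order $NvL$ events, so the number of evaluations per effective sample is of the same order as the size of one path.

**Theorem 3.** *Under Assumption 1, the prior probability of $G^{\mathsf c}$ is at most $C'vLe^{-c'N}$. Hence, for data generated by the model,*
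$$\mathbb E\|\pi-\pi_G\|_{\rm TV}=\mathbb E\,\pi(G^{\mathsf c})\le C'vLe^{-c'N}.$$

Here the distance is taken to be one if $\pi(G)=0$. A stationary run of the unrestricted Algorithm 1 coincides with a run of $P_G$ for $k$ steps, except with probability at most $(k+1)\pi(G^{\mathsf c})$. The restricted chain needs no warm start.

**Corollary 1.** *Choose each coordinate of $m$ to maximise its likelihood factor within the range allowed by $G$, and place the events uniformly in their cells. From this start, the lazy kernel $(I+P_G)/2$ is within $\varepsilon$ of $\pi_G$ in total variation after $C'NvL\{NvL+\log(1/\varepsilon)\}$ steps.*

#### 3.3.3 Unknown rate constants

Divide the reactions into groups, with reaction $r$ in group $k(r)$, and replace $\lambda_r$ by $e^{\eta_{k(r)}}\lambda_r$. Give $\eta$ a log-concave prior density on $\Theta=\{|\eta|_\infty\le h^4\}$. For example, independent gamma priors on the rate constants, truncated to $\Theta$, are of this form and are conditionally conjugate. The objects $x$, $b$, $A$ and $G$ remain those of $\eta=0$.

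**Assumption 3.** There is a set $\mathcal O$ of pairs $(j,\ell)$ with the following properties.

1. For $(j,\ell)\in\mathcal O$ and $|n-Nx_j(\ell)|\le N/K$,
$$g_{j\ell}(n-1)g_{j\ell}(n+1)\le\Big(1-\frac1{KN}\Big)g_{j\ell}(n)^2.$$
2. For each unit vector $\vartheta$, the derivative of the fluid path in the parameter direction $\vartheta$ at $\eta=0$ satisfies
$$\sum_{(j,\ell)\in\mathcal O}\{\partial_\vartheta x_j(\ell)\}^2\ge vL/K.$$

Part 1 holds for exact counts, binomial counts of order $N$, and Gaussian noise with variance $O(N)$. Part 2 is local identifiability from these observations.

**Theorem 4.** *At each step, draw $\eta$ from its full conditional with probability $1/(NvL)$, and otherwise apply $P_G$. Under Assumptions 1–3, this chain has gap at least $c'/(NvL)$ for the joint posterior of $(\eta,\omega)$ restricted to $\Theta\times G$. The probability bound of Theorem 3 holds for every $\eta\in\Theta$.*

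### 3.4 Consequences for exchangeable particle Gibbs

**Theorem 5.**

(a) *Let $0<\tau\le h$ and let the conditions of Theorem 2 hold. Run xPG with $M=1$ and $\delta=1/(NvL)$, and include the constraints defining $G$ in the weights. Then*
$$\operatorname{Gap}({\rm xPG})\ge\frac{c'\,2^{-L}}{N(vL)^{2K}}.$$

(b) *Let $\lambda_r\equiv1$, $\Gamma=I$, $X_0=0$, $L=1$, $0<\tau\le\frac12$ and $v\ge2$. Suppose that every count is observed exactly and equals $N$. For all $\delta$ and $M$, the xPG kernel targeting $\pi$ satisfies*
$$\operatorname{Gap}({\rm xPG})\le\frac{3M}{Nv^2}.$$
*For particle Gibbs the gap is at most $M(2eN)^{-v/2}$.*

The model in (b) has $K=1$, so the two bounds for xPG have the same order. In this model particle Gibbs needs order $N^{v/2}$ paths per effective sample, whereas xPG needs order $N$. Thus xPG first gains a power of $N$ at $v=3$. This offers an explanation for the change in relative performance near three dimensions seen by Yang et al. (2026).

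## 4 Examples

In both examples there are $d$ regions with connectivity matrix $\mathsf C$. The infection hazard in region $i$ is $\beta S_i\sum_j\mathsf C_{ij}I_j/N_i$, and the recovery hazard is $\gamma I_i$.

### 4.1 SIS

The state of a region is $I_i$, and its block of $U$ has rows $(1,-1)$ and $(1,0)$. Take $\tau=0$ and $N_i=N$. Let $\mathsf C$ be symmetric with row sums $\varrho$, where $\beta\varrho>\gamma$, and start at the endemic equilibrium $I_i=N\{1-\gamma/(\beta\varrho)\}$.

The hazards are quadratic. Assumption 1 holds with $J_{rj}$ a large multiple of $\mathbb I\{i=j\}+\mathsf C_{ij}$, where $i$ is the region of reaction $r$. Moreover,
$$\Gamma A=(\gamma/\varrho)\mathsf C-\beta\varrho I,$$
so $e^{t\Gamma A}$ has norm at most $e^{-(\beta\varrho-\gamma)t}$ on both $\ell^2$ and $\ell^\infty$. We may take $\Lambda=\max\{1,2/(\beta\varrho-\gamma)\}$.

The number of evaluations per effective sample is therefore of order $NdL$, uniformly in $N$, $d$ and $L$. This includes the case $\mathsf C_{ii}=0$, in which every infection comes from another region.

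### 4.2 SIR and SEIR

With regional state $(S_i,I_i)$ or $(S_i,E_i,I_i)$, the matrix $\Gamma$ is block diagonal with triangular blocks, and $U=\Gamma$. Suppose that, for some $\kappa\ge1$:

- the rate constants lie in $[1/\kappa,\kappa]$, and $N\le N_i\le\kappa N$;
- $\mathsf C_{ii}\ge1/\kappa$, and the row and column sums of $\mathsf C$ are at most $\kappa$;
- every coordinate of $X_0$ is at least $N/\kappa$, and $\tau\le1/(2\kappa^3)$.

Per-capita rates along the fluid path are at most $\kappa^3$, so every coordinate of $x$ stays above $\kappa^{-1}e^{-2\kappa^3L}$. With $J$ chosen as in Section 4.1, both $K$ and $\Lambda$ depend only on $\kappa$ and $L$. Theorems 2 and 3 then apply to exact or binomial observations of the numbers infectious, in up to $e^{c'N}$ regions.

## 5 Discussion

We have shown that strong coupling and exact observations do not cause a curse of dimensionality when local populations are at least logarithmic in the size of the problem. The proof does not approximate the posterior by a Gaussian, since the errors of such an approximation would accumulate over regions. It approximates only the discrete curvature of the posterior, and controls the error in operator norm.

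There are several limitations. The constants are conservative and have not been examined numerically. The hazards must remain of order $N$, which excludes the first few cases of an outbreak and species with few copies, such as the DNA in an autoregulatory model. Theorem 4 is local in the parameter. Finally, the burn-in bound of Corollary 1 is quadratic in the size of a path, and an entropy version of Theorem 2 might make it nearly linear.

## A Justification for Algorithm 1

### A.1 Proof of Theorem 1

Take as reference measure the counting measure on $(n_{\ell,r})$, with independent uniform event times in each interval. The density of $\pi$ is then proportional to $gp/\prod n_{\ell,r}!$. Under the reference measure the shift is its own reversal, and the $+$ and $-$ proposals reverse each other.

We have $R(\omega',\omega)=1/R(\omega,\omega')$ and
$$\frac{Q(\omega,\omega')}{Q(\omega',\omega)}=\prod_{y\in\omega\cap\omega'}\frac{a'(y)}{a(y)}\,\exp\Big\{-\int(a'-a)\Big\}.$$
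By (1), the ratio of the forward and reverse acceptance probabilities is therefore the ratio of the densities. A proposal of zero density has $RQ=0$. Rejecting proposals outside $G$ preserves detailed balance on $G$. ∎

### A.2 Cost and acceptance probability

On $G$, each entry of $n_\ell=U^{-1}(X_\ell-X_{\ell-1},\Gamma'n_\ell)$ is within $2Kh^3N$ of its fluid value. The counts in the last slot of each interval follow by subtraction. Hence, for all cells and times,
$$n_c=N\int_cb+O(h^2N),\qquad|X_t/N-x(t)|_\infty=O(h).\tag{3}$$
In particular $n_c$ is of order $Nh$, and the bounds of Assumption 1 apply along the path.

**Lemma 1.** *If $\omega\in G$ and the proposal $\omega'$ lies in $G$, the acceptance probability lies between $c$ and $C$ times $\min\{1,g(\omega')/g(\omega)\}$. The cost bounds of Theorem 2 hold.*

*Proof.* At most $2K$ events change, and $a'=a$ outside at most two intervals. On these intervals,
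$$|a_r'-a_r|\le\bar a_r:=\sum_{(s,t)\in\omega^+\cup\omega^-}\sum_jJ_{rj}|\Gamma_{js}|,\qquad\sum_r\bar a_r\le C.$$
Step 4 is carried out on these intervals as follows.

- Draw Poisson points for reaction $r$ at rate $\bar a_r$. Each causes rejection with probability $(a'-a)_+/\bar a_r$.
- Flag each retained event of reaction $r$ with probability $K\bar a_r/N\le\frac12$. Each flagged event causes rejection with probability $(1-a'/a)_+N/(K\bar a_r)$.

The probability of no rejection is $Q$. The expected number of points and flags is $O(1)$, and
$$Q\ge\prod_r(1-K\bar a_r/N)^{CN}e^{-2\bar a_r}\ge c.$$
Hazards and interval counts are both of order $N$, so $c\le R\,g(\omega)/g(\omega')\le C$ whenever $g(\omega')>0$.

In the sparse case only $O(1)$ reactions have $\bar a_r>0$, and the flags can be drawn by geometric skips. Store $m$ and, for each reaction and interval, a balanced search tree of event times with subtree sizes. Evaluating a hazard, or selecting, inserting or deleting an event, then takes time $O(\log N)$. ∎

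## B Proof of Theorem 2

Given the cell counts, the event times interact weakly because $h$ is small (Sections B.1 and B.2). The counts may interact strongly, but their law has positive discrete curvature (Sections B.3 and B.4). Section B.5 joins the two scales in the manner of Lu and Yau (1993).

### B.1 Adding one or two points

Fix an interval and translate it to $[0,1)$. Its *segment* $\omega$ consists of its initial state and its events. In this subsection $p(\omega)$ is the density (1) of the events given that initial state.

We treat changes to the initial state and to the events together. A *type* $s$ is either a reaction, with displacement $d_s=\Gamma^s$, or a species, with displacement $d_s=\mathbf 1_s$. A *point* of reaction type is an event. A point of species type adds $d_s$ to the initial state and is assigned time $-1$. Each species has one *initial cell*, whose count $n_c$ is the corresponding coordinate of the initial state.

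Put $\iota_\xi=1$ if the point $\xi$ is an event and $\iota_\xi=0$ otherwise. Let $\theta_\xi(t)$ indicate that the time of $\xi$ is less than $\sigma(t)$. Adding a point $\xi$ of type $s$ moves the argument of each $\lambda_r$ at time $t$ by $\theta_\xi(t)d_s/N$.

Write $\partial_s$ for the derivative along $d_s$, and set $A_{rs}=(Ad_s)_r$ and $\bar J_{rs}=\sum_jJ_{rj}|d_{s,j}|$. Pad $\bar J$ with zero rows to make it square, and let
$$W=I+\bar J+\bar J^\top+\bar J^\top\bar J.$$
This matrix is symmetric, with row sums at most $C$.

A segment is *regular* if its vector of counts is within $\ell^1$-distance $10K$ of that of a segment of a path in $G$. Regular segments satisfy (3), and continue to do so after two further points are added or removed. Let $\Delta_\xi$ denote the change caused by adding $\xi$, and define
$$\varphi(\xi;\omega)=\Delta_\xi\log p(\omega)-\iota_\xi\log N,\qquad\psi(\xi,\xi';\omega)=\Delta_\xi\Delta_{\xi'}\log p(\omega).$$
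For points $\xi,\xi'$ of types $s,s'$, define
$$H(\xi,\xi')=\sum_r\int_0^1\frac{A_{rs}A_{rs'}\theta_\xi\theta_{\xi'}}{b_r}\,dt-H_1(\xi,\xi')-H_1(\xi',\xi).$$
Here $H_1(\xi,\xi')=A_{ss'}(t)\theta_{\xi'}(t)/b_s(t)$ if $\xi=(s,t)$ is an event, and $H_1(\xi,\xi')=0$ otherwise.

**Lemma 2.** *Let $\omega$ be regular. Then $\varphi(\xi;\omega)=\log b_s(t)+O(h)$ for an event $\xi=(s,t)$, and $\varphi(\xi;\omega)=O(h)$ for any other point. Also,*
$$N\psi(\xi,\xi';\omega)=-H(\xi,\xi')+O(h)W_{ss'},\qquad|H(\xi,\xi')|\le CW_{ss'}.$$
*The oscillation of $H$ over a product of two cells is $O(h)W_{ss'}$, unless they are event cells in the same time slot.*

*Proof.* Write $\lambda(y)=a(y;\omega)/N$. From (1),
$$\varphi=\iota_\xi\log\lambda(\xi)+\sum_{y\in\omega}\Delta_\xi\log\lambda(y)-N\int\Delta_\xi\lambda,$$
$$\psi=\iota_\xi\Delta_{\xi'}\log\lambda(\xi)+\iota_{\xi'}\Delta_\xi\log\lambda(\xi')+\sum_{y\in\omega}\Delta_\xi\Delta_{\xi'}\log\lambda(y)-N\int\Delta_\xi\Delta_{\xi'}\lambda.$$

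The derivatives of $\log\lambda_r$ obey the bounds of Assumption 1 up to a factor $C$. By (3), a single difference at $(r,t)$ equals $N^{-1}\theta_\xi(t)$ times the corresponding derivative at $x(\sigma(t))$, with error $O(h)\bar J_{rs}/N$. A double difference equals $N^{-2}\theta_\xi(t)\theta_{\xi'}(t)$ times the second derivative there, with error $O(h)\bar J_{rs}\bar J_{rs'}/N^2$.

For a function $q$ of bounded variation, summing over cells and using (3) gives
$$\frac1N\sum_{t:(r,t)\in\omega}q(t)=\int_0^1qb_r\,dt+O(h)\{\sup|q|+{\rm TV}(q)\}.$$
Apply this to the two sums over $y$. The bracket is $O(\bar J_{rs})$ for the first and $O(\bar J_{rs}\bar J_{rs'})$ for the second. On the fluid path,
$$b_r\partial_s\log\lambda_r-\partial_s\lambda_r=0,\qquad b_r\partial_s\partial_{s'}\log\lambda_r-\partial_s\partial_{s'}\lambda_r=-A_{rs}A_{rs'}/b_r.$$
Summing over $r$ proves the two expansions. The bound on $|H|$ follows from $|A_{rs}|\le\bar J_{rs}$.

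If $\tau>0$, one of $h$ and $\tau$ divides the other. So, for every $\tau$, moving $\xi$ within its cell changes $\theta_\xi$ only on the slot of that cell, and $\theta_\xi$ is constant on every other slot. Over any slot, $b_s$ varies by $O(h)$ and $A_{ss'}$ varies by $O(h)\bar J_{ss'}$. The oscillation bound follows. ∎

### B.2 Event times given the counts

We use two standard results. Consider a probability measure on a finite product of intervals. Suppose that changing coordinate $y'$ moves the conditional law of coordinate $y$ by at most $\mathsf D_{yy'}$ in total variation, where $\mathsf D$ is symmetric with row sums at most $\frac12$. Let $\operatorname{osc}_y$ and $\operatorname{Var}_y$ denote the maximal oscillation and the conditional variance in coordinate $y$. Then
$$\operatorname{Var}F\le2\sum_y\mathbb E\operatorname{Var}_yF\tag{4}$$
(Wu, 2006), and
$$|\operatorname{Cov}(F,F')|\le\sum_{y,y'}\operatorname{osc}_y(F)\sum_{k\ge0}(\mathsf D^k)_{yy'}\operatorname{osc}_{y'}(F')\tag{5}$$
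(Föllmer, 1982).

Fix regular counts $n$ and label the events. Let $\nu_n$ be the law of their times within their cells, which has density proportional to $p$. Moving an event $y'$ of reaction $r'$ within its cell changes $\varphi(\xi;\cdot)$ by a difference of two values of $\psi$. By Lemma 2, if $\xi$ has type $s$, this change is at most
$$\frac CNW_{sr'}\big(h+\mathbb I\{\xi\text{ and }y'\text{ share a slot}\}\big).\tag{6}$$

The conditional density of one event given the rest is proportional to $e^\varphi$. So (6), with a larger constant, defines a valid matrix $\mathsf D$. By (3), if $y$ has reaction $r$, the sum of $\mathsf D_{yy'}$ over events $y'$ of reaction $r'$ is at most $C_1hW_{rr'}$. For small $h$, therefore, (4) holds for $\nu_n$, and (5) gives
$$|\operatorname{Cov}(F,F')|\le\sum_{r,r'}\Big(\sum_{y\text{ of type }r}\operatorname{osc}_yF\Big)D_{rr'}\max_{y'\text{ of type }r'}\operatorname{osc}_{y'}F'.\tag{7}$$
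Here $D=\sum_k(C_1hW)^k$ is symmetric, with row sums at most 2. Given $m$, different intervals are independent. So (4) also holds for whole paths, as does (7) with an additional sum over intervals.

Let $e^{-\Phi(n)}$ be the average of $p$ over uniform times in the cells. Let $\Delta_c$ be the forward difference in $n_c$, and let $\bar H_{cc'}$ be the average of $H$ over $c\times c'$. The matrix $W^*=W+WDW$ is symmetric, with row sums at most $C$.

**Lemma 3.** *For regular $n$ and cells $c,c'$ of types $s,s'$,*
$$N\Delta_c\Delta_{c'}\Phi(n)=\bar H_{cc'}+O(h)W^*_{ss'}.$$

*Proof.* Let $\xi$ and $\xi'$ be independent and uniform in $c$ and $c'$, and let $\omega\sim\nu_n$. Put $\rho_c(\omega)=\mathbb E_\xi e^{\varphi(\xi;\omega)}$, which is bounded above and below by positive constants. Then
$$e^{-\Delta_c\Delta_{c'}\Phi}=\frac{\mathbb E\,e^{\varphi(\xi)+\varphi(\xi')+\psi(\xi,\xi')}}{\mathbb E\,e^{\varphi(\xi)+\varphi(\xi')}}\Big\{1+\frac{\operatorname{Cov}(\rho_c,\rho_{c'})}{\mathbb E\rho_c\,\mathbb E\rho_{c'}}\Big\}.$$
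On a cell, $\varphi$ is constant up to $O(h)$. By Lemma 2, the first factor is therefore $1-\bar H_{cc'}/N+O(h)W_{ss'}/N$.

By (6), the sum of $\operatorname{osc}_y\rho_c$ over events of type $r$ is at most $ChW_{sr}$. For $y'$ of type $r'$ we have $\operatorname{osc}_{y'}\rho_{c'}\le CW_{s'r'}/N$. So (7) bounds the covariance by $Ch(WDW)_{ss'}/N$. Taking logarithms completes the proof. ∎

### B.3 Curvature of the law of the counts

The prior probability of $m$ is $e^{-V(m)}$, where
$$V=\sum_\ell\Phi_\ell+\sum_{\text{event cells}}(\log n_c!-n_c\log h).$$
Increasing $m_i$ by one changes the counts of all segments, including their initial cells, by a fixed vector $e_i$ with $|e_i|_1\le3K$. For a cell coordinate, $e_i$ transfers one event from the last slot of the interval to that cell. For the other coordinates, $e_i$ is the change made by a $+$ proposal confined to last slots. Let $\Delta_i$ be the forward difference in $m_i$, and define
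$$B^0_{ij}(m)=1-e^{-\Delta_i\Delta_jV(m)}.$$

Given a real vector $\alpha$, put $e=\sum_i\alpha_ie_i$. Let $w:[0,L]\to\mathbb R^v$ be continuous, with $w(0)=0$ and slope $e_c/h$ on each event cell $c$. Set
$$\zeta=\Gamma w,\qquad f=\dot w-A(\zeta\circ\sigma),\qquad z_{\ell s}=\sum_i|\alpha_i|\sum_{c\text{ of type }s\text{ in segment }\ell}|e_{ic}|.$$

**Lemma 4.** *For every $\alpha$ and every $m$ attained on $G$,*
$$|\alpha|^2+\|\dot w\|^2+|z|^2\le C\Lambda^2\|f\|^2,\tag{8}$$
$$N\alpha^\top B^0(m)\alpha\ge\int\frac{f^2}b-C\Lambda^2h\|f\|^2.\tag{9}$$
*Consequently $B^0(m)\succeq(c'/N)I$.*

*Proof.* The function $\zeta$ solves the linearised equation with forcing $\Gamma f$. By (2) and the definition of $f$, each of $\|\zeta\|$, $\|\zeta\circ\sigma\|$ and $\|\dot w\|$ is at most $C\Lambda\|f\|$. Hence
$$\sum_\ell|\zeta(\ell)|^2\le2\|\zeta\|^2+2\|\dot\zeta\|^2\le C\Lambda^2\|f\|^2.\tag{10}$$

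The entries of $\alpha$ are the integrals $\int_c\dot w$ over cells not in a last slot, together with the vectors
$$\alpha^\ell=\big(\zeta(\ell),\Gamma'\{w(\ell)-w(\ell-1)\}\big).$$
Put $\alpha^0=0$. For a species $s$ we have $z_{\ell s}=|\zeta_s(\ell-1)|$. For a reaction $s$,
$$z_{\ell s}\le2\int_{\ell-1}^\ell|\dot w_s|\,dt+\sum_j|(U^{-1})_{sj}|\big(|\alpha_j^\ell|+|\alpha_j^{\ell-1}|\big).$$
Now (8) follows from the Cauchy–Schwarz inequality.

Next, expand $\Delta_i\Delta_jV$ by telescoping. Each pair of cells $c,c'$ in one segment contributes $|e_{ic}e_{jc'}|$ second differences, taken at regular counts and carrying the sign of $e_{ic}e_{jc'}$. At such counts, $N$ times the second difference of $\log n_c!$ is
$$N/n_c+O(N^{-1}h^{-2})=N/n_c+O(h),$$
where $n_c$ is the count at $m$. By Lemma 3,
$$N\Delta_i\Delta_jV=\sum_{\text{event cells}}\frac N{n_c}e_{ic}e_{jc}+\sum_{c,c'}\bar H_{cc'}e_{ic}e_{jc'}+O(h)\Omega_{ij},\tag{11}$$
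where
$$\Omega_{ij}=\sum_{c,c'}|e_{ic}e_{jc'}|\,W^*_{s(c)s(c')}.$$
The double sums run over pairs of cells in the same segment, and $s(c)$ is the type of $c$.

We have $\Omega_{ij}\le C$ and $|\Delta_i\Delta_jV|\le C\Omega_{ij}/(Nh)$. Thus $N(\Delta_i\Delta_jV)^2=O(h)\Omega_{ij}$, and (11) also holds with $NB^0_{ij}$ on the left.

Multiply this version of (11) by $\alpha_i\alpha_j$ and sum. The three terms are handled as follows.

- The error term is at most $Ch|z|^2$, because $W^*$ has bounded operator norm.
- By (3), the first term gives $\{1+O(h)\}\int\dot w^2/b$.
- Let $\bar\theta_c$ be the average of $\theta_\xi$ over $c$. In each segment, $\sum_ce_c\bar\theta_c(t)d_{s(c)}=\zeta(\sigma(t))$. The second term therefore gives
$$\int\frac{\{A(\zeta\circ\sigma)\}^2-2\dot w\,A(\zeta\circ\sigma)}b.$$

Completing the square and using (8) proves (9). Finally, $\int f^2/b\ge\|f\|^2/K$. By the choice of $h$, the right side of (9) is at least $\|f\|^2/(2K)$, which is at least $c'|\alpha|^2$ by (8). ∎

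### B.4 A variance inequality on the lattice

Let $\mu$ be a probability mass function whose support is a finite box $\mathcal M$ in an integer lattice. Set $\nabla_iF(m)=F(m+\mathbf 1_i)-F(m)$ if both points lie in $\mathcal M$, and $\nabla_iF(m)=0$ otherwise. For $m\in\mathcal M$ and indices with $m+\mathbf 1_i,\,m+\mathbf 1_j\in\mathcal M$, define
$$B_{ij}(m)=1-\frac{\mu(m)\mu(m+\mathbf 1_i+\mathbf 1_j)}{\mu(m+\mathbf 1_i)\mu(m+\mathbf 1_j)}.$$

The next lemma uses the Bochner method of Boudou et al. (2006). Inequality (12) is a discrete Brascamp–Lieb inequality of the kind proved by Chen and Wang (2026, Theorem 3.12). We give a proof because we also need (13), whose Metropolis weights make the result uniform in the observation noise.

**Lemma 5.** *Suppose that $B(m)\succeq\kappa I$ on $\mathcal M$, where $0<\kappa\le1$. Then*
$$\operatorname{Var}_\mu F\le\mathbb E\big[\nabla F^\top B^{-1}\nabla F\big],\tag{12}$$
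$$\operatorname{Var}_\mu F\le\frac6\kappa\sum_{i,m}\min\{\mu(m),\mu(m+\mathbf 1_i)\}\,\{\nabla_iF(m)\}^2.\tag{13}$$

*Proof.* For a function $\Psi$ on $\mathcal M$, put
$$q_i(m)=\frac{\mu(m+\mathbf 1_i)}{\mu(m)}\nabla_i\Psi(m),\qquad\mathcal L_i\Psi(m)=q_i(m)-\nabla_i\Psi(m-\mathbf 1_i).$$
The operator $\mathcal L=\sum_i\mathcal L_i$ is an irreducible $\mu$-reversible generator. We may therefore choose $\Psi$ with $-\mathcal L\Psi=F-\mathbb EF$. Summation by parts gives
$$\operatorname{Var}F=\mathbb E[(\mathcal L\Psi)^2]=\mathbb E[q\cdot\nabla F].\tag{14}$$

Expanding the product and shifting the summation variable gives
$$\begin{aligned}\mathbb E[\mathcal L_i\Psi\,\mathcal L_j\Psi]=\mathbb E[B_{ij}q_iq_j]+\sum_m&\mu(m+\mathbf 1_i+\mathbf 1_j)\{\nabla_i\Psi(m+\mathbf 1_j)-\nabla_i\Psi(m)\}\\&\times\{\nabla_j\Psi(m+\mathbf 1_i)-\nabla_j\Psi(m)\},\end{aligned}$$
where $m$ ranges over the whole lattice. Consider a term with $m+\mathbf 1_i+\mathbf 1_j\in\mathcal M$. If $i=j$ or $m\in\mathcal M$, the two braces are equal. Otherwise $m_i$ or $m_j$ is below its range, and the corresponding brace vanishes. Hence
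$$\mathbb E[\mathcal L_i\Psi\,\mathcal L_j\Psi]\ge\mathbb E[B_{ij}q_iq_j].\tag{15}$$
By (14) and (15), $\operatorname{Var}F\le\mathbb E[2q\cdot\nabla F-q^\top Bq]$. Maximising over $q$ proves (12).

For (13), set aside a fraction $\kappa/2$ of each diagonal term before applying (15). Since $B_{ii}\le1$,
$$\begin{aligned}\operatorname{Var}F&\ge\frac\kappa2\sum_i\mathbb E\big[(\mathcal L_i\Psi)^2+q_i^2\big]\ge\frac\kappa6\sum_i\mathbb E\big[q_i^2+\nabla_i\Psi(m-\mathbf 1_i)^2\big]\\&=\frac\kappa6\sum_{i,m}\frac{\mu'(\mu+\mu')}{\mu}(\nabla_i\Psi)^2,\end{aligned}$$
where $\mu=\mu(m)$ and $\mu'=\mu(m+\mathbf 1_i)$. By (14), $\operatorname{Var}F=\sum_{i,m}\mu'\nabla_i\Psi\,\nabla_iF$. The Cauchy–Schwarz inequality now gives (13) with the smaller weights $\mu\mu'/(\mu+\mu')$. ∎

From now on, $\mu$ is the law of $m$ under $\pi_G$. It is proportional to $e^{-V}$ times a log-concave function of each coordinate, and its support is a box. Therefore $B-B^0$ is diagonal and non-negative on the indices where $B$ is defined. By Lemma 4, Lemma 5 applies with $\kappa=c'/N$.

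### B.5 Combining the two scales

For $F\in L^2(\pi_G)$, put $\bar F(m)=\mathbb E[F\mid m]$, so that
$$\operatorname{Var}F=\mathbb E\operatorname{Var}(F\mid m)+\operatorname{Var}\bar F.$$

Algorithm 1 selects any given event for a shift with probability at least $c/(NvL)$. The new time lies in the same cell with probability $h$, and the move is then accepted with probability at least $c$. Under $\nu_n$, the conditional density of the event is at most $C$ times the uniform density on its cell. So (4) gives
$$\mathbb E\operatorname{Var}(F\mid m)\le C'NvL\,\mathcal E_{P_G}(F).\tag{16}$$

Now let $\omega^i$ be obtained from $\omega$ by making the change $e_i$, with uniform deletions and insertions in the cells concerned. This operation maps uniform times given $m$ to uniform times given $m+\mathbf 1_i$. Put
$$\tilde\rho_i=N^{|\omega|-|\omega^i|}\frac{p(\omega^i)}{p(\omega)},\qquad\rho_i(\omega)=\mathbb E[\tilde\rho_i\mid\omega].$$
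Then $\bar F(m+\mathbf 1_i)=\mathbb E[F(\omega^i)\tilde\rho_i\mid m]/\mathbb E[\rho_i\mid m]$ whenever $m+\mathbf 1_i\in\mathcal M$, and so
$$\nabla_i\bar F(m)=\frac{\mathbb E[\{F(\omega^i)-F(\omega)\}\tilde\rho_i\mid m]+\operatorname{Cov}(F,\rho_i\mid m)}{\mathbb E[\rho_i\mid m]}.\tag{17}$$
The logarithm of $\tilde\rho_i$ is a signed sum of at most $3K$ values of $\varphi$. Hence $c\le\tilde\rho_i\le C$.

We next bound the covariances in (17). Let $y$ be an event of reaction $r$ in interval $\ell$, lying in cell $c(y)$. It is deleted with probability at most $C|e_{i,c(y)}|/(Nh)$. If it is not deleted, (6) bounds its effect on each value of $\varphi$. Thus
$$\operatorname{osc}_y\rho_i\le\frac C{Nh}\sum_{c\text{ in segment }\ell}|e_{ic}|\,W_{s(c)r}.$$
The right side sums to at most $C/h$ over $y$, and to at most $C/(Nh^2)$ over $i$. By (7), the conditional covariance matrix of $(\rho_i)$ has absolute row sums at most $C/(Nh^3)$. Its operator norm obeys the same bound, and so
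$$\sum_i\operatorname{Cov}(F,\rho_i\mid m)^2\le\frac{C'}N\operatorname{Var}(F\mid m).\tag{18}$$

By (3), the prior ratio
$$e^{-\Delta_iV}=\mathbb E[\rho_i\mid m]\prod_{\text{event cells}}\frac{(Nh)^{e_{ic}}\,n_c!}{(n_c+e_{ic})!}\tag{19}$$
lies between $c$ and $C$. Hence $\min\{\mu(m),\mu(m+\mathbf 1_i)\}\le C\mu(m)\gamma_i(m)$, where
$$\gamma_i=\min\{1,g(\omega^i)/g(\omega)\}\,\mathbb I\{\omega^i\in G\}$$
depends only on $m$. Combining (13), (17) and (18) gives
$$\operatorname{Var}\bar F\le C'N\sum_i\mathbb E\big[\gamma_i\{F(\omega^i)-F(\omega)\}^2\big]+C'\,\mathbb E\operatorname{Var}(F\mid m).\tag{20}$$

The law of $\omega^i$ is that of one of the $3vL$ proposals of Algorithm 1, conditioned on an event of probability at least $(ch)^{2K}$. Each proposal serves in this way for at most $1/h$ indices $i$. By Lemma 1, $\omega^i$ is accepted with probability at least $c\gamma_i$. The sum in (20) is therefore at most $C'vL\,\mathcal E_{P_G}(F)$.

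Together with (16), this gives $\operatorname{Var}F\le C'NvL\,\mathcal E_{P_G}(F)$. The cost bounds were proved in Lemma 1. ∎

## C Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* We allow any $\eta\in\Theta$. Put $\zeta(t)=X_t/N-x(t)$ and
$$T=L\wedge\inf\{t:|\zeta(t)|_\infty>h^2\}.$$
Let $NY_r$ be the compensated count of reaction $r$, stopped at $T$. Up to time $T$, every hazard is at most $2KN$.

Bernstein's inequality states that a martingale with jumps at most one and predictable variation at most $s^2$ leaves $[-t,t]$ with probability at most $2\exp\{-t^2/(2s^2+2t/3)\}$ (e.g. van de Geer, 1995). Hence, outside an event of probability
$$2(vL/h)\exp\{-Nh^9/(5K)\},$$
each $Y_r$ stays within $h^5$ of its value at the start of the current slot.

Suppose that this holds, and let $\tilde Y$ interpolate $Y$ linearly between slot boundaries. Then $|Y-\tilde Y|_\infty\le2h^5$, and the slopes of $\tilde Y$ are at most $h^4$ in absolute value. On $[0,T]$,
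$$\zeta(t)=\Gamma Y(t)+\Gamma\int_0^t(a/N-b)\,ds,\qquad a/N-b=A(\zeta\circ\sigma)+O(h^4)\quad\text{a.e.}$$
Therefore $\zeta-\Gamma(Y-\tilde Y)$ solves the linearised equation on $[0,T]$ with forcing $O(h^4)$. Extend this forcing by zero beyond $T$. By (2),
$$|\zeta|_\infty\le C\Lambda h^4<h^2\quad\text{on }[0,T].$$
Right-continuity now forces $T=L$.

Each cell count is then within $C\Lambda h^5N$ of its fluid value. Consequently $|m-m^*|_\infty\le C\Lambda h^4N\le h^3N$, and $\omega\in G$. Finally, the average of $\pi(G^{\mathsf c})$ over the data is the prior probability of $G^{\mathsf c}$. ∎

*Proof of Corollary 1.* By (19), a unit step changes $V$ by $O(1)$. Both the $\ell^1$-diameter of $\mathcal M$ and $\log|\mathcal M|$ are $O(NvL)$. Since the starting value $m^0$ maximises $g$, we have $\mu(m^0)\ge e^{-CNvL}$.

By Lemma 2, moving one of the $O(NvL)$ events within its cell changes $\log p$ by $O(h)$. The initial law therefore has density at most $e^{CNvL}$ with respect to $\pi_G$. The lazy kernel contracts centred functions in $L^2(\pi_G)$ by the factor $1-\operatorname{Gap}(P_G)/2$, and the result follows from Theorem 2. ∎

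## D Proof of Theorem 4

For $\eta\in\Theta$, the hazards and their derivatives change by a factor $1+O(h^4)$. All the estimates in Appendices A and B therefore hold uniformly on $\Theta$, with the same $b$, $A$ and $H$. We first show that the marginal posterior of $\eta$ is strongly log-concave.

Fix a unit vector $\vartheta$ and write $\vartheta_r$ for $\vartheta_{k(r)}$. The complete-data score in this direction is
$$S=\sum_{(r,t)\in\omega}\vartheta_r-\int\vartheta a.$$
The restricted likelihood $\mathcal Z(\eta)=\int_Ggp_\eta$ satisfies
$$-\partial_\vartheta^2\log\mathcal Z=\mathbb E\int\vartheta^2a-\operatorname{Var}S=N\int\vartheta^2b+O(h)NvL-\operatorname{Var}S,\tag{21}$$
where moments are conditional on $\eta$.

Write $S=\sum_\ell S_\ell$ as a sum over segments. Adding a point $\xi$ of type $s$ to a regular segment changes $S_\ell$ by $\chi(\xi)+O(h)$, where
$$\chi(\xi)=\iota_\xi\vartheta_s-\sum_r\vartheta_r\int_0^1A_{rs}\theta_\xi\,dt.$$
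On a cell, $\chi$ is within $O(h)$ of its average $\bar\chi_c$. Thus $\operatorname{osc}_yS=O(h)$, and (4) gives $\operatorname{Var}(S\mid m)\le Ch^2NvL$.

By (6) and (7), $\operatorname{Cov}(S_\ell,\rho_c\mid n)=O(h^2)$. The argument for (17), applied to a single added point, then gives $\Delta_c\bar S_\ell=\bar\chi_c+O(h)$. Telescoping as in Lemma 4 and using (8), we obtain
$$\alpha\cdot\nabla\bar S=\int\vartheta f+O(h)|z|_1=\int\vartheta f+O(\Lambda h)(\|f\|^2+vL)\tag{22}$$
for every $\alpha$ supported on the indices of $B(m)$.

For $i\in\mathcal O$, Assumption 3 and the bound $|B^0_{ii}|\le\frac12$ give $B_{ii}-B^0_{ii}\ge1/(2KN)$. By (12),
$$\operatorname{Var}\bar S\le N\,\mathbb E\sup_\alpha\{2\alpha\cdot\nabla\bar S-N\alpha^\top B\alpha\}.$$
Put $\tilde f=f-\vartheta b$. Substituting (9) and (22) into this bound, and then using (21), gives
$$-\frac1N\partial_\vartheta^2\log\mathcal Z\ge\inf_\alpha\Big\{\int\frac{\tilde f^2}b+\frac1{2K}\sum_{\mathcal O}\zeta_j(\ell)^2-C\Lambda^2h(\|f\|^2+vL)\Big\}.\tag{23}$$

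The difference $\zeta-\partial_\vartheta x$ solves the linearised equation with forcing $\Gamma\tilde f$. By the argument for (10) and Assumption 3,
$$vL/K\le2\sum_{\mathcal O}\zeta_j(\ell)^2+C\Lambda^2\|\tilde f\|^2.$$
Also $\|f\|^2\le2\|\tilde f\|^2+2K^2vL$. The right side of (23) is therefore at least $(c\Lambda^{-2}-C\Lambda^2h)vL$, which is at least $c'vL$ by the choice of $h$.

Hence the posterior of $\eta$ is $c'NvL$-strongly log-concave on the convex set $\Theta$. It follows (Brascamp and Lieb, 1976) that, for smooth $\Psi$,
$$\operatorname{Var}\Psi(\eta)\le\frac{C'}{NvL}\mathbb E|\nabla\Psi|^2.\tag{24}$$
Since the left side of (21) is positive, we also have $\operatorname{Var}(S\mid\eta)\le CNvL$.

Now take a bounded function $F(\eta,\omega)$, which suffices by density. Put $F_1=\mathbb E[F\mid\omega]$ and $\Psi(\eta)=\mathbb E[F_1\mid\eta]$. Then $\partial_\vartheta\Psi=\operatorname{Cov}(F_1,S\mid\eta)$, so
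$$|\nabla\Psi|^2\le CNvL\operatorname{Var}(F_1\mid\eta).$$
By (24), $\operatorname{Var}F_1\le C'\,\mathbb E\operatorname{Var}(F_1\mid\eta)$. Moreover,
$$\mathbb E\operatorname{Var}(F_1\mid\eta)\le2\,\mathbb E\operatorname{Var}(F\mid\eta)+2\,\mathbb E\operatorname{Var}(F\mid\omega).$$
Therefore
$$\operatorname{Var}F\le C'\{\mathbb E\operatorname{Var}(F\mid\omega)+\mathbb E\operatorname{Var}(F\mid\eta)\}.$$
The parameter update contributes $(NvL)^{-1}$ times the first term to the Dirichlet form of the joint chain. By Theorem 2, the path update contributes at least $c'(NvL)^{-1}$ times the second. The last assertion of the theorem was proved in Appendix C. ∎

## E Proof of Theorem 5

(a) Since $\tau\le h$, the constraints defining $G$ are functions of the leap counts. They factorise over intervals, so they can be included in the weights. Represent the leap counts by events placed uniformly within their leaps.

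Fix a proposal $\omega'\in G$ of Algorithm 1. While the xPG particle selects itself as its ancestor, it evolves as in Section 2.3. Consider the outcome in which stage 1 removes exactly $\omega^-$, stage 3 inserts exactly $\omega^+$, and the ladder makes no change. As a density in the inserted times, its probability is at least
$$\delta^{|\omega^-|}(1-\delta)^{|\omega|}\,e^{-\delta\int a'}\,Q(\omega,\omega')\prod_{y\in\omega^+}\delta a'(y)\ge c\,(vL)^{-2K}N^{-|\omega^-|}.$$
Here we have used $\delta N=1/(vL)$, $|\omega^+|+|\omega^-|\le2K$, and $|\omega|+\int a'\le CNvL$.

The weights of the two paths agree at all but at most one observation time. So the particle selects itself at every resampling step, and is finally chosen, with probability at least $2^{-L}\min\{1,g(\omega')/g(\omega)\}$.

By Lemma 1, Algorithm 1 makes the same move with density at most
$$C(vL)^{-1}N^{-|\omega^-|}\min\{1,g(\omega')/g(\omega)\}.$$
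Distinct proposals correspond to distinct pairs $(\omega^-,\omega^+)$. Hence, for functions $F$ of the leap counts,
$$\mathcal E_{\rm xPG}(F)\ge c\,2^{-L}(vL)^{1-2K}\,\mathcal E_{P_G}(F).$$
Theorem 2 completes the proof of (a).

(b) Put $n=\delta N$. In each reaction, a given proposal deletes $Y^-\sim{\rm Bin}(N,\delta)$ events and independently inserts $Y^+\sim{\rm Pois}(n)$ events. It has positive weight only if $Y^+=Y^-$ in all $v$ reactions.

Take $F=X_{1/2,1}$, which has posterior variance $N/4$. Given $Y^+=Y^-=j$ in the first reaction, the mean squared change in $F$ is $j/2$. Summing over the $M$ proposals gives
$$\operatorname{Gap}({\rm xPG})\le\frac MN\,\mathbb E\big[Y^+\,\mathbb I\{Y^+=Y^-\}\big]\,\mathbb P(Y^+=Y^-)^{v-1}.$$

If $n\le1$, every ${\rm Pois}(n)$ probability is at most $e^{-n}$, and the expectation is at most $\mathbb E[Y^+Y^-]=n^2$. The bound is then at most
$$(M/N)\,n^2e^{-n(v-1)}\le3M/(Nv^2).$$

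If $n\ge1$, every ${\rm Pois}(n)$ probability is at most $(2en)^{-1/2}$ (Barbour et al., 1992). Conditioning on $Y^-$ shows that the bound is at most
$$(M/N)\,n\,(2en)^{-v/2}\le(M/N)(2e)^{-v/2}\le M/(Nv^2).$$
Setting $n=N$ in the first of these expressions gives the bound for particle Gibbs. ∎
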